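# Fair Online Learning for Restless Bandits with Large State Spaces: Near-Optimal Regret Against the True Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning in a Restless Multi-armed Bandit (RMAB) where at most $M$ of $N$ arms may be active in a slot and each arm must receive a prescribed share of the slots. Over $K$ episodes of fixed length, Ornee, Ghosh, Swami, and Shroff bounded a Lagrangian surrogate of the regret by $\tilde O(N|\mathcal S|\sqrt K)$. They left two questions open: a stronger notion of regret, and large state spaces. We address both. When each arm is linear in $d$ known features, we give a learner that respects the budget in every slot and competes with the optimal fair policy of the unrelaxed problem. Its regret is $\tilde O(H^{3/2}N\sqrt{dK})$ for episodes of length $H$, and its total fairness violation is $\tilde O(H^{1/2}N\sqrt{dK})$, up to an additive polynomial in $N,H,d,\log K$. Neither bound depends on the number of states, and neither indexability nor strict feasibility is needed. For tabular arms, the factor $|\mathcal S|$ becomes $\sqrt{|\mathcal S|}$. When $M$ is proportional to $N$, a lower bound shows that the leading term is optimal in $N$, $d$, and $K$ up to a logarithm. The result is statistical: the learner is not computationally efficient.**

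## I. Introduction

A base station that serves many devices can address only a few of them at a time. The channels and queues of the others keep changing while they wait. The scheduler must learn these dynamics from its own decisions, and it must not starve the less profitable devices. A device's state may combine channel, queue, and battery information, so it can take far more values than the scheduler will ever see.

The RMAB [2] is the standard model for such systems, and planning in it is intractable in general [3]. Most learning results therefore work with a relaxation or an index policy. This is so for online Whittle methods [4], [5], for the fair learner of [6], and for recent sample complexity bounds for weakly coupled systems [7]. The closest work is [1]. Its Theorem 1 bounds a Lagrangian regret by
$$O\big(V_{\max}|\mathcal S|\sqrt{|\mathcal A|}\,N\sqrt{K\log(K/\epsilon)}+N\sqrt K(1+C/H)\big),$$
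where $V_{\max}$ bounds the per-arm Lagrangian value and $C$ is an update interval. It does not bound the fairness violation.

Two other lines of work do compete with the true optimum. Bounds for factored Markov Decision Processes (MDPs) [8], [9] grow polynomially with the number of states of each factor. Bounds for linear MDPs [10], [11], including recent ones with constraints [12], [13], grow polynomially with the feature dimension. However, $N$ arms of dimension $d$ form a linear MDP of dimension $d^N$. To our knowledge, no earlier bound against the true optimum is both polynomial in $N$ and free of $|\mathcal S|$.

Our contributions are as follows.

- We give the Online Fair Reference–Advantage (Online-FRA) policy (Algorithm 1). Its regret against the best fair policy has leading term $\tilde O(H^{3/2}N\sqrt{dK})$, and we also bound its fairness violation (Theorem 1).
- We show that every learner has regret $\Omega(M\sqrt{dK})$, already in the tabular model of [1] (Theorem 2).
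- We show how to learn the coupled system without covering its class of value functions. Transitions of different arms are recombined across episodes (Lemma 3), and the dominant error is charged to the number of action sequences (Lemma 5).

## II. System Model

There are $N$ arms, each with a finite state space $\mathcal S$ of arbitrary size. An episode has $H$ slots and starts at a fixed $\mathbf s(1)\in\mathcal S^N$. In slot $t$, the scheduler sees $\mathbf s(t)$ and chooses $\mathbf a(t)\in\{0,1\}^N$. We call $z_n=(s_n,a_n)$ a *pair* and $\mathbf z=(\mathbf s,\mathbf a)$ a *joint pair*.

Each arm then produces an observed *outcome*, consisting of a reward in $[0,1]$ and a next state. Given the past, outcomes are independent across arms, and the law of arm $n$'s outcome depends only on $(n,t,z_n)$. The mean reward $r_{n,t}(z_n)$ and the transition law $P_{n,t}(\cdot|z_n)$ are unknown.

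**Assumption 1.** There are known maps $\phi_n:\mathcal S\times\{0,1\}\to\mathbb R^d$ such that $r_{n,t}(z_n)$, and $P_{n,t}(s'|z_n)$ for every $s'$, are linear functions of $\phi_n(z_n)$.

This is the linear MDP condition of [10] for each arm. After rescaling rewards, the model of [1] satisfies it with indicator features and $d=2|\mathcal S|$. For $f:\mathcal S^N\to\mathbb R$, write
$$P_tf(\mathbf z)=\sum_{\mathbf s'}f(\mathbf s')\prod_nP_{n,t}(s'_n|z_n),\qquad \mathcal T_tf(\mathbf z)=\sum_nr_{n,t}(z_n)+P_tf(\mathbf z).$$

## III. Problem Formulation: Fair Scheduling under a Hard Budget

Fix an integer $1\le M\le N$ and shares $\beta_n\in[0,1]$ with $\sum_n\beta_n\le M$. Equality is allowed. Over all randomized, history-dependent policies, the problem is
$$\max_\pi\ R(\pi):=\frac1H\,\mathbb E_\pi\sum_{t=1}^H\sum_{n=1}^Nr_{n,t}(z_n(t))\tag{1}$$
$$\text{s.t. }\ \sum_na_n(t)\le M,\quad t=1,\dots,H,\tag{2}$$
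$$x_n(\pi):=\frac1H\,\mathbb E_\pi\sum_{t=1}^Ha_n(t)\ge\beta_n,\quad n=1,\dots,N.\tag{3}$$
Let $\pi^*$ be optimal. From now on, all policies and all maxima over $\mathbf a$ are subject to (2).

We attach multipliers only to (3). For a price vector $\lambda\in[0,6H]^N$, let
$$W_\lambda(\pi)=H\big(R(\pi)+\langle\lambda,x(\pi)\rangle\big).\tag{4}$$
The corresponding optimal values lie in $[0,7NH^2]$ and satisfy
$$V^*_{\lambda,t}(\mathbf s)=\max_{\mathbf a}\{\langle\lambda,\mathbf a\rangle+\mathcal T_tV^*_{\lambda,t+1}(\mathbf s,\mathbf a)\},\qquad V^*_{\lambda,H+1}=0.\tag{5}$$
Let $\mathrm{dist}$ denote Hamming distance on $\mathcal S^N$.

**Lemma 1.** *(a) $V^*_{\lambda,t}$ is $(H-t+1)$-Lipschitz with respect to $\mathrm{dist}$.*

*(b) Every policy satisfies $R(\pi)\le R(\pi^*)+5H\sum_n(\beta_n-x_n(\pi))_+$.*

*Proof.* See Appendix A. □

## IV. Online Policy Design for Solving (1)–(3)

### A. Online Learning Setting

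The learner plays $K$ episodes and chooses the policy $\pi^k$ of episode $k$ from earlier observations.

**Definition 1. Regret and violation.**
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(R(\pi^*)-R(\pi^k)\big),\qquad \mathrm{Vio}(K)=\sum_{n=1}^N\Big(\sum_{k=1}^K(\beta_n-x_n(\pi^k))\Big)_+.\tag{6}$$

**Remark 1.** In [1], the budget is relaxed to a time average. The relaxed optimum is then compared with the Lagrangian at the learner's own multipliers. A bound on that difference does not control (6). For example, the difference is nonpositive for the policy that never activates, with budget multiplier $H$ and zero fairness multipliers.

Nor can the relaxed optimum replace $R(\pi^*)$ in (6). Take $N=2$, $M=1$, $H=3$, $\beta_n=1/4$, and pay reward 1 only for activations in slot 1. The relaxed optimum is $2/3$, while no policy obeying (2) earns more than $1/3$.

### B. The Online-FRA Policy

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set
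$$\iota=\log\frac{3NHdK}{\epsilon},\quad m=\lceil c_0NHd\,\iota^2\rceil,\quad\delta=m^{-8},\quad F=8NH^2,\quad\kappa_\ell=m^{22}+H\sqrt{2^\ell/d}.\tag{7}$$
Prices are taken from the grid $\mathcal G=\{0,6H/K,\dots,6H\}^N$.

*1) Product Estimator:* Fix a slot $t$, and suppose the pairs of each arm are split into at most two classes. In each class choose a basis of features of maximal volume, that is, a barycentric spanner [20]. By Cramer's rule, every feature of the class has coefficients in $[-1,1]$ in this basis. Let $\psi_n(z_n)\in\mathbb R^{2d}$ list these coefficients in the block of its class, with zeros elsewhere. Then $\|\psi_n\|^2\le d$.

A *sample* for slot $t$ is a list of joint pairs $\mathbf z_i$ with outcomes $(\rho_{n,i},s'_{n,i})$. Write $\psi_{n,i}=\psi_n(z_{n,i})$. Given a ridge parameter $\eta>0$ and a query $\mathbf z$, put
$$\Lambda_n=\eta I+\sum_i\psi_{n,i}\psi_{n,i}^\top,\qquad w_{n,i}=\psi_{n,i}^\top\Lambda_n^{-1}\psi_n(z_n),\qquad\hat u_n=\|\psi_n(z_n)\|^2_{\Lambda_n^{-1}}.\tag{8}$$
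The *leverage* of $\mathbf z$ is $\hat u=\sum_n\hat u_n$. Define
$$\hat P_tf(\mathbf z)=\sum_{i_1,\dots,i_N}\Big(\prod_nw_{n,i_n}\Big)f(s'_{1,i_1},\dots,s'_{N,i_N}),\qquad\hat{\mathcal T}_tf(\mathbf z)=\sum_{n,i}w_{n,i}\rho_{n,i}+\hat P_tf(\mathbf z).\tag{9}$$
Both results are then truncated to $[-3F,3F]$. We write $\hat P_{n,t}$ for the estimator of arm $n$ alone.

*2) Data Collection:* The algorithm has two phases. Each starts with no data and with $m$ empty *reserves*. A phase consists of *rounds*, and a round plays one policy for $2H+1$ episodes:

- For each $t$, one episode adds its slot-$t$ joint pair and outcome to the *main sample*.
- For each $t$, another episode adds its slot-$t$ joint pair and outcome to a reserve chosen uniformly at random.
- One last episode is used only to update prices.

Everything else in the first $2H$ episodes is discarded. Stored outcomes are not read until their sample is *opened*, and later additions to an opened reserve are ignored.

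Rounds are grouped into *epochs* $\ell=0,1,\dots$ of $2^\ell$ rounds, each with its own main sample. Let $\Sigma_{n,t}$ be $\delta I$ plus the Gram matrix of arm $n$ at slot $t$ in the current main sample.

Epochs are divided into *periods*. A period ends after a round if the epoch ends, or if $\prod_{n,t}\det\Sigma_{n,t}$ has more than doubled since the period began. At the start of a period, the learner opens the next reserve and freezes the functions
$$u_{n,t}(z_n)=\|\psi_n(z_n)\|^2_{\Sigma_{n,t}^{-1}},\qquad u_t=\sum_nu_{n,t},\qquad\bar u_t=\min\{1,u_t\}.$$
In both phases, $\hat P$ and $\hat{\mathcal T}$ use this reserve with $\eta=1/\delta$.

*3) Phase I, Reference Values:* All pairs of an arm form one class. Let $b_{n,t}=m^7\sqrt{u_{n,t}}$. In each period, start from $h_{n,H+1}=\bar V_{\lambda,H+1}=0$ and compute backward, for all $n$ and $\lambda\in\mathcal G$,
$$h_{n,t}(z_n)=\mathrm{clip}_{[0,1]}\big(\hat P_{n,t}h_{n,t+1}(z_n)+2b_{n,t}(z_n)\big),\qquad h_{n,t}(s)=\max_ah_{n,t}(s,a),\tag{10}$$
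$$U_{\lambda,t}(\mathbf s)=\mathrm{clip}_{[0,7NH^2]}\max_{\mathbf a}\Big\{\langle\lambda,\mathbf a\rangle+\hat{\mathcal T}_t\bar V_{\lambda,t+1}(\mathbf z)+\sum_nb_{n,t}(z_n)\Big\},\tag{11}$$
$$\bar V_{\lambda,t}(\mathbf s)=\min_{\mathbf s'}\{U_{\lambda,t}(\mathbf s')+(H-t+1)\,\mathrm{dist}(\mathbf s,\mathbf s')\}.\tag{12}$$
Thus $\bar V_{\lambda,t}$ is the largest $(H-t+1)$-Lipschitz function below $U_{\lambda,t}$.

If some arm has $h_{n,1}(s_n(1))>m^{-23}$, one such arm acts greedily for $h_n$ during the period, and the others stay passive. Otherwise Phase I stops, and $h$ and $\bar V$ are fixed from then on.

A pair is *typical* at slot $t$ if $h_{n,t}(z_n)\le\delta$. A joint pair is typical if all its components are.

*4) Phase II, Fair Scheduling:* The two classes are now the typical and the atypical pairs. At the start of epoch $\ell$, the main sample of the previous epoch is opened. It is empty when $\ell=0$. Let $\hat{\mathcal T}^-_t$ and $u^-_t$ be its estimator and leverage, with $\eta=\delta$. Put
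$$g_t=\min\{\delta,\kappa_{\ell+1}u_t\},\qquad g^-_t=\min\{\delta,\kappa_\ell u^-_t\}.\tag{13}$$
Call $\mathbf z$ *well-covered* if it is typical and $g^-_t(\mathbf z)<\delta$.

In each period and for each $\lambda\in\mathcal G$, which we drop from the notation, start from $V_{H+1}=0$ and compute
$$(Z_t,b_t)=\begin{cases}\big(\hat{\mathcal T}^-_t\bar V_{t+1}+\hat P_t(V_{t+1}-\bar V_{t+1}),\ \sqrt{u_t}+m^{12}u_t\big)&\text{at well-covered }\mathbf z,\\ \big(\hat{\mathcal T}_tV_{t+1},\ m^7\sqrt{u_t}\big)&\text{elsewhere,}\end{cases}\tag{14}$$
$$Q_t=\langle\lambda,\mathbf a\rangle+Z_t+b_t+6g_t-2g^-_t.\tag{15}$$
Here $V_t(\mathbf s)$ is $\max_{\mathbf a}Q_t(\mathbf s,\mathbf a)$ clipped to the interval
$$\bar V_t(\mathbf s)\pm F\min\Big\{1,\ \delta+\sum_nh_{n,t}(s_n)\Big\}.\tag{16}$$

Let $J=\lceil K/(2H+1)\rceil$, and let $\hat x^j$ be the activation fractions in the last episode of round $j$. Starting from $y^1=0$, update
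$$y^{j+1}_n=\mathrm{clip}_{[0,6H]}\big(y^j_n-6HJ^{-1/2}(\hat x^j_n-\beta_n)\big).\tag{17}$$

**Algorithm 1** Online-FRA Policy (stopped after $K$ episodes)

1. Run Phase I to obtain $h$ and $\bar V$.
2. Form the two classes and restart data collection.
3. **for** rounds $j=1,2,\dots$ **do**
4. &emsp;If an epoch begins, open the previous main sample.
5. &emsp;If a period begins, open a reserve and compute (13)–(16).
6. &emsp;Round $y^j$ down to $\lambda^j\in\mathcal G$.
7. &emsp;Play the policy $\pi_j$ that is greedy for $Q$ at price $\lambda^j$.
8. &emsp;Update the prices by (17).
9. **end for**

**Remark 2.** Each value function in (14) is evaluated on outcomes that it does not depend on. A reserve is small, but at well-covered pairs it only has to evaluate the small difference $V-\bar V$. The bonus $6g_t$ pays for the next epoch's errors along $\pi^*$.

Several ingredients come from earlier work:

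- the reference–advantage split [14];
- reward-free exploration [15] and its use as a warm-up [16];
- independent samples as a route to $\sqrt d$ rates with finitely many actions [17];
- determinant-based switching [18];
- products of empirical distributions [19].

Lemma 3 expands the error in the manner of Hoeffding's decomposition, (12) is the McShane envelope, and Lemma 5 uses a PAC-Bayesian change of measure. Cancelling a comparator's error with a negative term is familiar from adversarial bandits [22].

### C. Regret Bound for Algorithm 1

We first record the properties of the collected data.

**Lemma 2.** *The following hold in either phase.*

*(a) There are at most $m$ periods.*

*(b) When a sample is opened, condition on its pairs and on everything read so far. Its outcomes are then independent across episodes and arms, and have their true laws.*

*(c) With probability at least $1-\epsilon/10$, every reserve satisfies $\hat u_n\le4m\,u_{n,t}$ when opened, and the sums $S_\ell=\sum_{j\in\text{epoch }\ell}\mathbb E_{\pi_j}\sum_t\bar u_t(\mathbf z(t))$ satisfy $S_\ell=O(NHd\iota)$ and $\sum_\ell S_\ell\le m$.*

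*Proof.* See Appendix B. □

For a query $\mathbf z$, let $f_n(s)$ be the average of $f$ when coordinate $n$ equals $s$ and each other coordinate $n'$ is drawn independently from $P_{n',t}(\cdot|z_{n'})$. The first-order noise of (9) is
$$X_t(\mathbf z)=\sum_{n,i}w_{n,i}\big(\rho_{n,i}+f_n(s'_{n,i})-r_{n,t}(z_{n,i})-P_{n,t}f_n(z_{n,i})\big).\tag{18}$$

**Lemma 3.** *Fix the pairs of a sample with independent outcomes, and fix $f$ with $|f|\le2F$. With probability at least $1-e^{-m/2}$, the following hold for all $\mathbf z$.*

*(a) If $\eta=1/\delta$ and $u\ge\hat u/(4m)$, then $\hat P_tf$ and $\hat{\mathcal T}_tf$ have error at most $m^7\sqrt u$.*

*(b) Suppose in addition that the classes are those of Phase II, that $P_{n,t}h_{n,t+1}\le\delta$ at typical pairs, and that $|f(\mathbf s)|\le F\min\{1,\delta+\sum_nh_{n,t+1}(s_n)\}$. Then $|\hat P_tf-P_tf|\le\sqrt u+m^{12}u$ at typical $\mathbf z$.*

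*(c) If $\eta=\delta$ and $\hat u\le m^{-30}$, then $|\hat{\mathcal T}_tf-\mathcal T_tf|\le\delta$ and $|\hat{\mathcal T}_tf-\mathcal T_tf-X_t|\le2\sqrt{\hat u}$.*

*Part (a) also holds for a single arm.*

*Proof.* See Appendix C. □

**Lemma 4.** *With probability at least $1-\epsilon/5$, Phase I has at most $m^{62}$ rounds, and when it stops:*

*(a) $0\le\bar V_{\lambda,t}(\mathbf s)-V^*_{\lambda,t}(\mathbf s)\le F\sum_nh_{n,t}(s_n)$ for all $\lambda\in\mathcal G$, $t$, and $\mathbf s$;*

*(b) $P_{n,t}h_{n,t+1}\le\delta$ at typical pairs;*

*(c) for every policy and every $t$, $\mathbf z(t)$ is atypical with probability at most $m^{-14}$.*

*Proof.* See Appendix D. □

In Phase II, let $\xi_t=\hat{\mathcal T}^-_t\bar V_{t+1}-\mathcal T_t\bar V_{t+1}$ at well-covered joint pairs, and let $\xi_t=0$ elsewhere. This is the dominant estimation error. Inside $\mathbb E_\pi$, functions are held fixed and evaluated at $\mathbf z(t)$.

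**Lemma 5.** *With probability at least $1-\epsilon/5$, simultaneously for all epochs $\ell$, prices in $\mathcal G$, and policies $\pi$, we have $|\xi_t|\le\delta$ and*
$$\Big|\mathbb E_\pi\sum_t\xi_t\Big|\le\mathbb E_\pi\sum_tg^-_t+O(NH^3\iota/\kappa_\ell).$$

*Proof.* See Appendix E. □

These lemmas give the main result.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies (2) in every slot. There is an absolute constant $c$ such that, with probability at least $1-\epsilon$,*
$$\max\{\mathrm{Reg}(K),\ H\,\mathrm{Vio}(K)\}\le c\,H^{3/2}N\sqrt{dK}\,\log\frac{3NHdK}{\epsilon}+m^{64},\tag{19}$$
*where $m=O\big(NHd\log^2(3NHdK/\epsilon)\big)$.*

*Proof.* See Appendix F. □

For tabular arms, the leading term is $\tilde O(H^{3/2}N\sqrt{|\mathcal S|K})$. It saves a factor $\sqrt{|\mathcal S|}$ over [1] and applies to the true regret. The factor $V_{\max}$, which grows with the horizon and the multipliers, is replaced by $H^{3/2}$.

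There are three costs. The bound has an extra square root of a logarithm. The additive term, whose exponent we have not optimized, makes the improvement one for large $K$. Finally, planning takes time exponential in $N$.

## V. Lower Bound

**Theorem 2.** *Let $H\ge3$, $|\mathcal S|\ge4$, and $K\ge|\mathcal S|$. Suppose $\beta_n\le1-1/H$ for all $n$ and $\sum_n\beta_n\le M(1-1/H)$. For every learner there is a tabular instance with slot-independent dynamics on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac M{96}\sqrt{(|\mathcal S|-3)K}.$$

*Proof.* See Appendix G, which uses Assouad's method. □

Since $d=2|\mathcal S|$ here, the bound is $\Omega(N\sqrt{dK})$ when $M=\Theta(N)$. It holds even for learners that ignore fairness.

## VI. Conclusion

For a fixed horizon, a proportional budget, and large $K$, the minimax regret of fair restless bandits with linear arms is $N\sqrt{dK}$ up to a logarithm. This holds although the joint features have dimension $d^N$. The optimal dependence on $H$, the regime $M\ll N$, and a small additive term remain open.

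## Appendix A: Proof of Lemma 1

(a) Take two states that differ in one arm, and apply the same action. The price terms agree and the mean rewards differ by at most 1. The next states can be coupled to differ in at most that arm. Backward induction in (5) gives the claim.

(b) Let $A$ be the active set of $\pi$ in a uniformly random slot. Among couplings $(A,A')$ with $|A'|\le M$, choose one that minimizes
$$\mathbb E|A\triangle A'|+5\Delta,\qquad\Delta=\sum_n(\beta_n-\Pr(n\in A'))_+.$$
A minimizer exists by compactness.

Suppose $\Pr(n\in A')<\beta_n$ for some $n$. Then some set $A_1$ in the support of $A'$ omits $n$. For a small $\theta>0$, modify $A'$ as follows, making each change on mass $\theta$.

- If $|A_1|<M$, add $n$ to $A_1$.
- If $|A_1|=M$ and the support contains a set $A_2$ with $|A_2|<M$, pick $n'\in A_1\setminus A_2$. Replace $n'$ by $n$ in $A_1$, and add $n'$ to $A_2$.
- If all sets in the support have size $M$, some arm has a strict surplus because $\sum_n\beta_n\le M$. Delete that arm from a set containing it, and then apply the previous case.

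In each case, $\Delta$ falls by $\theta$ and $\mathbb E|A\triangle A'|$ rises by at most $4\theta$. This contradicts minimality, so $\Delta=0$. Comparison with $A'=A$ gives $\mathbb E|A\triangle A'|\le5\sum_n(\beta_n-x_n(\pi))_+$.

Define $\pi'$ by running $\pi$ on a virtual system and passing each active set through the conditional law of $A'$ given $A$. A virtual arm copies the real arm until their actions first differ, and is simulated from its kernel afterward. The virtual system has the law induced by $\pi$, so $\pi'$ satisfies (2) and (3).

An arm loses at most 1 in time-averaged reward, and only if one of its actions was changed. The expected number of changes is $H\,\mathbb E|A\triangle A'|$. Hence $R(\pi^*)\ge R(\pi')\ge R(\pi)-H\,\mathbb E|A\triangle A'|$. □

## Appendix B: Proof of Lemma 2

(a) Let $L=\log(1+K/\delta)=O(\iota\log c_0)$. There are at most $2\iota$ epochs. Since $\|\psi_n\|^2\le d$, each $\log\det\Sigma_{n,t}$ grows by at most $2dL$ in an epoch. The number of periods is therefore $O(NHd\iota^2\log c_0)$, which is at most $m$ for large $c_0$.

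(b) The choice of policies, reserves, and switching times never uses an unopened outcome or the discarded remainder of its episode. Each stored outcome can therefore be drawn at the time it is opened, without changing the joint law of the policies and the data read.

(c) Let $Y_j\in[0,1]$ be adapted, with conditional means $\mu_j$. Both $\exp\sum(Y_j-2\mu_j)$ and $\exp\sum(\mu_j/2-Y_j)$ are supermartingales. By Ville's inequality, each of
$$\sum Y_j\le2\sum\mu_j+p,\qquad\sum\mu_j\le2\sum Y_j+2p\tag{20}$$
holds at all times with probability at least $1-e^{-p}$.

Fix $n$, $t$, a reserve, and a unit vector $\omega$. Let $G$ and $G'$ be the Gram matrices of all main pairs of the phase and of all pairs sent to this reserve. In each round, the conditional mean increment of $\omega^\top G\omega/d$ is $m$ times that of $\omega^\top G'\omega/d$. So (20) with $p=m$ gives
$$\omega^\top(G-4mG')\omega\le5dm^2.$$

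Take a union bound over $n$, $t$, the reserves, and a $1/(8K)$-net of the sphere with at most $(1+16K)^{2d}$ points. For large $c_0$, the failure probability is at most $\epsilon/20$. Since $\|G-4mG'\|\le4mKd$, we obtain $G\preceq4mG'+6dm^2I$. Hence
$$\Sigma_{n,t}\preceq\delta I+G\preceq4m(\delta^{-1}I+G'),$$
which gives $\hat u_n\le4m\,u_{n,t}$.

At the start of any round, the determinant rule ensures that $\Sigma_{n,t}$ is at most twice its frozen value. Also, $\min\{1,2y\}\le4\log(1+y)$ for $y\ge0$. By the matrix determinant lemma, the values of $\min\{1,u_{n,t}\}$ at the main pairs of an epoch sum to at most $8dL$.

Sum over $n$, and apply the second inequality of (20) to $\bar u_t$ for each slot and epoch, with $p=O(\iota)$. With probability at least $1-\epsilon/20$, we get $S_\ell\le16NHdL+O(H\iota)$ for all $\ell$. For large $c_0$, these bounds sum to at most $m$. □

## Appendix C: Proof of Lemma 3

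We drop $t$. We take $c_0$ large enough that $64Nd\le m$ and $20F\le m^2$. Truncation cannot increase an error, so we first study the untruncated estimates.

*Step 1: One arm.* Let $e_j$ be the basis pairs of arm $n$. For any query vector $\psi\in\mathbb R^{2d}$, define $w$ by (8) and put $v=\eta\Lambda_n^{-1}\psi$. Then
$$\psi=\sum_iw_i\psi_{n,i}+v,\qquad\|w\|^2+\|v\|^2/\eta=\|\psi\|^2_{\Lambda_n^{-1}}.$$
By Assumption 1, the error $D_n=\hat P_n-P_n$ acts on a function $q$ by
$$D_nq=\sum_iw_i\big(q(s'_{n,i})-P_nq(z_{n,i})\big)-\sum_jv_jP_nq(e_j).\tag{21}$$
Both $D_n$ and $P_n$ extend linearly to all $\psi$.

Suppose $\|\psi\|_{\Lambda_n^{-1}}\le1$. Let $q$ be random and independent of the outcomes of arm $n$, with $\max_s\|q(s)\|_{L^m}\le\Gamma$. Martingale differences satisfy $\|\sum Y_i\|_{L^p}^2\le(p-1)\sum\|Y_i\|_{L^p}^2$ for $p\ge2$ [21]. Together with $\|v\|_1\le\sqrt{2d\eta}$, this gives
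$$\|D_nq\|_{L^m}\le\alpha\Gamma,\qquad\alpha=2\sqrt m+\sqrt{2d\eta}.$$

*Step 2: All arms.* Expand $\hat Pf-Pf=\sum_{A\ne\emptyset}E_A$, where
$$E_A=\Big(\bigotimes_{n\in A}D_n\otimes\bigotimes_{n\notin A}P_n\Big)f.$$
Each $E_A$ is multilinear in $(\psi_1,\dots,\psi_N)$. For $n\in A$, let $\mathcal K_n$ be the unit ball of $\|\cdot\|_{\Lambda_n^{-1}}$. For $n\notin A$, let $\mathcal K_n$ be the convex hull of the vectors $\pm\psi_n(z_n)$. On this hull, $P_n$ is a signed measure of total mass at most 1 in absolute value.

The arms are independent, so Step 1 can be applied to one arm at a time. This gives $\|E_A\|_{L^m}\le2F\alpha^{|A|}$ at every point of $\prod_n\mathcal K_n$. By Markov's inequality, $|E_A|$ exceeds $e$ times this bound with probability at most $e^{-m}$.

Each $\mathcal K_n$ is the unit ball of a norm on its span. It has a $1/(2N)$-net in that norm with at most $(1+4N)^{2d}$ points. Changing one argument at a time shows that the supremum of $|E_A|$ is at most twice its maximum on the product of the nets. A union bound and homogeneity give
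$$|E_A(\mathbf z)|\le11F\prod_{n\in A}\alpha\sqrt{\hat u_n}\quad\text{for all }A\text{ and }\mathbf z.\tag{22}$$

The reward error of arm $n$ has the same form as (21), so the same argument bounds it by $6\alpha\sqrt{\hat u_n}$. Let $\chi=\alpha\sqrt{N\hat u}$. The terms (22) with $|A|=k$ sum to at most $11F\chi^k/k!$. Thus, for $\chi\le1$,
$$|\hat Pf-Pf|,\ |\hat{\mathcal T}f-\mathcal Tf|\le20F\chi,\qquad\sum_{|A|\ge2}|E_A|\le8F\chi^2.\tag{23}$$
For $\chi>1$, the truncated errors are at most $6F\le\min\{20F\chi,8F\chi^2\}$.

*Part (a).* Here $\alpha\le4\sqrt d\,m^4$, so $\chi\le m^5\sqrt u$. Hence $20F\chi\le m^7\sqrt u$.

*Part (b).* Since $8F\chi^2\le m^{12}u$, it remains to bound $\sum_n|E_{\{n\}}|$. Restrict $\mathcal K_n$ to the typical block, and form the other hulls from typical pairs only. The matrix $\Lambda_n$ is block diagonal, so only typical pairs occur in (21). Moreover,
$$\|w\|\le1,\qquad|w_i|\le\sqrt{d\delta},\qquad\|v\|_1\le\sqrt{d/\delta}.$$

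Let $q$ be $f$ with the other arms integrated out. The hypotheses give $|q|\le F$ and, at typical pairs, $P_n|q|\le2NF\delta$ and $P_nq^2\le2NF^2\delta$. By Bernstein's inequality, with probability at least $1-2e^{-m}$,
$$|E_{\{n\}}|\le2F\sqrt{mN\delta}+\tfrac43Fm\sqrt{d\delta}+2NF\sqrt{d\delta}\le6Fm\sqrt{d\delta}.$$
The net argument doubles this bound. At every typical $\mathbf z$, we obtain
$$\sum_n|E_{\{n\}}|\le12Fm\sqrt{d\delta}\,\sqrt{4Nmu}\le\sqrt u.$$

*Part (c).* Here $\alpha\le3\sqrt m$, so $\chi\le m\sqrt{\hat u}\le m^{-14}$. By (23), the error is at most $\delta$, and truncation is inactive. The reward errors and the terms $E_{\{n\}}$ add up to $X_t$ plus the terms involving $v$. The latter total at most $3F\sqrt{2dN\delta\hat u}\le\sqrt{\hat u}$. The higher-order terms total at most $m^4\hat u\le\sqrt{\hat u}$.

The total failure probability is at most $(2^N+3N)(1+4N)^{2dN}e^{-m}$, which is at most $e^{-m/2}$ for large $c_0$. □

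## Appendix D: Proof of Lemma 4

Within a period, $h_{n,t+1}$ and $\bar V_{\lambda,t+1}$ use the reserve's outcomes only at slots after $t$. Those outcomes come from different episodes than the ones at slot $t$. By Lemma 2(b), Lemma 3 applies conditionally to each of these functions.

There are at most $mH(N+(K+1)^N)$ such functions in the phase. For large $c_0$, all applications succeed with probability at least $1-\epsilon/10$. Assume this event and that of Lemma 2(c). Then, at every pair,
$$\min\{1,P_{n,t}h_{n,t+1}+b_{n,t}\}\le h_{n,t}\le P_{n,t}h_{n,t+1}+\min\{1,3b_{n,t}\}.\tag{24}$$

In a round that explores arm $n$, unrolling the upper bound gives
$$m^{-23}<3m^7\,\mathbb E_{\pi_j}\sum_t\sqrt{\bar u_t}\le3m^7\Big(H\,\mathbb E_{\pi_j}\sum_t\bar u_t\Big)^{1/2}.$$
So each round adds at least $m^{-61}$ to $\sum_\ell S_\ell\le m$. There are therefore at most $m^{62}$ rounds.

(a) We use backward induction. If $\bar V_{t+1}\ge V^*_{t+1}$, then Lemma 3(a) gives $U_t\ge V^*_t$. Lemma 1(a) then gives $\bar V_t\ge V^*_t$.

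The upper bound is immediate if some $h_{n,t}(s_n)=1$. Otherwise, the minimum on the left of (24) is attained by its second entry for every arm and action. Hence
$$\bar V_t-V^*_t\le U_t-V^*_t\le\max_{\mathbf a}\sum_n\big(2b_{n,t}+FP_{n,t}h_{n,t+1}\big)\le F\sum_nh_{n,t}(s_n).$$

(b) By (24), $P_{n,t}h_{n,t+1}\le h_{n,t}$ at every pair. At typical pairs the right side is at most $\delta$.

(c) The same inequality makes $h_{n,t}(z_n(t))$ a supermartingale under every policy. Its mean is thus at most $m^{-23}$. Markov's inequality and a union bound over the arms give probability at most $Nm^{-15}\le m^{-14}$. □

## Appendix E: Proof of Lemma 5

Fix an epoch and a price, and write $\kappa=\kappa_\ell$. Condition as in Lemma 2(b) at the time the main sample is opened. The reference $\bar V$ and the set of well-covered joint pairs are then fixed. Let $\mathbf 1_t$ be the indicator of this set at slot $t$.

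On this set, $u^-_t\le m^{-30}$ and $g^-_t=\kappa u^-_t$. With probability at least $1-\epsilon/10$, Lemma 3(c) holds for all epochs, prices, and slots. It gives $|\xi_t|\le\delta$ and, on the set,
$$|\xi_t-X_t|\le2\sqrt{u^-_t}\le\kappa u^-_t/2+2/\kappa.\tag{25}$$

By (12), each function $f_n$ in (18) has oscillation at most $H-t$. So, for fixed $\mathbf z$, the summands of $X_t$ are independent and centered, with ranges of length at most $H|w_{n,i}|$. Put $\theta=4\kappa/H^2$. Hoeffding's lemma gives
$$\mathbb Ee^{\pm\theta X_t}\le e^{\theta^2H^2u^-_t/8}=e^{\theta\kappa u^-_t/2}.$$

Let $\pi_0$ choose feasible actions uniformly at random, and define
$$\Phi_\pm=\sum_t\mathbf 1_t\,(\pm X_t-\kappa u^-_t/2),\qquad Y_\pm=\mathbb E_{\pi_0}e^{\theta\Phi_\pm}.$$
Different slots use independent outcomes, so $\mathbb EY_\pm\le1$ by Fubini's theorem. By Markov's inequality, with probability at least $1-\epsilon/10$, we have $\log Y_\pm\le O(N\iota)$ for both signs, all epochs, and all $(K+1)^N$ prices.

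The trajectory law of any policy $\pi$ has density at most $2^{NH}$ relative to that of $\pi_0$. Jensen's inequality therefore gives, for all $\pi$ at once,
$$\mathbb E_\pi\Phi_\pm\le\theta^{-1}\big(NH\log2+\log Y_\pm\big)\le O(NH^3\iota/\kappa).$$
Combining this with (25) proves the lemma. □

## Appendix F: Proof of Theorem 1

Every action played satisfies (2) by construction. We assume $K\ge2H+1$, since otherwise (19) is trivial. Thus $J\le K/H$.

Condition on a Phase I that satisfies Lemma 4. In Phase II, assume the events of Lemmas 2(c) and 5. Apply Lemma 3(a) to $V_{t+1}$ and Lemma 3(b) to $V_{t+1}-\bar V_{t+1}$, for all periods, slots, and prices. The size conditions hold by (16), and independence holds as in Appendix D. These applications fail with total probability at most $\epsilon/10$.

*Step 1: Optimism for a perturbed reward.* Fix a round $j$ in epoch $\ell$, with price $\lambda=\lambda^j$. Let $\zeta_t=\xi_t+6g_t-2g^-_t$, so that $|\zeta_t|\le7\delta$. In both cases of (14),
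$$0\le Q_t-\big(\langle\lambda,\mathbf a\rangle+\zeta_t+\mathcal T_tV_{t+1}\big)\le2b_t.\tag{26}$$

Let $\tilde V$ solve (5) with $\zeta_t$ added to the reward. Then $|\tilde V_t-V^*_t|\le7H\delta$. Lemma 4(a) and $\bar V_t\le7NH^2$ show that $\tilde V_t$ lies in the interval (16). Backward induction with (26) gives
$$\tilde V_t\le V_t\le\max_{\mathbf a}Q_t.$$

At the greedy action, define $\Delta_t=V_t-\langle\lambda,\mathbf a\rangle-\zeta_t-\mathcal T_tV_{t+1}$. Then $\Delta_t\le\min\{4F,2b_t\}$, and
$$W_\lambda(\pi^*)+\mathbb E_{\pi^*}\sum_t\zeta_t\le V_1(\mathbf s(1))=W_\lambda(\pi_j)+\mathbb E_{\pi_j}\sum_t(\zeta_t+\Delta_t).\tag{27}$$

*Step 2: The cost of the reserves.* Since $4F\le m^2$, we may replace $u_t$ by $\bar u_t$ in the bound $\Delta_t\le2b_t$. Recall that $\kappa_\ell\ge m^{22}$. At well-covered joint pairs,
$$\Delta_t\le2\sqrt{\bar u_t}+2m^{12}\bar u_t\le3\kappa_\ell\bar u_t+1/\kappa_\ell.$$
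Elsewhere,
$$\Delta_t\le2m^7\sqrt{\bar u_t}\le\kappa_\ell\bar u_t+m^{14}/\kappa_\ell.$$
If the joint pair is typical but not well-covered, then $m^{14}/\kappa_\ell\le\delta=g^-_t$. By Lemma 4(c), it is atypical with probability at most $m^{-14}$. Hence
$$\mathbb E_{\pi_j}\Delta_t\le\mathbb E_{\pi_j}\big[3\kappa_\ell\bar u_t+g^-_t\big]+2/\kappa_\ell.$$

Substitute this into (27), and apply Lemma 5 to both $\pi_j$ and $\pi^*$. The terms $g^-_t$ under $\pi_j$ cancel. Since $g_t\le\kappa_{\ell+1}\bar u_t$,
$$W_\lambda(\pi^*)-W_\lambda(\pi_j)\le9\kappa_{\ell+1}\mathbb E_{\pi_j}\sum_t\bar u_t+\mathbb E_{\pi^*}\sum_t(3g^-_t-6g_t)+O(NH^3\iota/\kappa_\ell).\tag{28}$$

*Step 3: Summing over epochs.* Let $\Gamma_\ell=\mathbb E_{\pi^*}\sum_tg^-_t$ in epoch $\ell$. This does not depend on the price. The matrices $\Sigma_{n,t}$ grow within an epoch, so every $g_t$ of epoch $\ell$ is at least the $g^-_t$ of epoch $\ell+1$.

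Over any epoch but the last, the middle term of (28) therefore sums to at most $3\cdot2^\ell\Gamma_\ell-3\cdot2^{\ell+1}\Gamma_{\ell+1}$. Over the last epoch, it sums to at most $3\cdot2^\ell\Gamma_\ell$. The total is at most $3\Gamma_0\le3H\delta$.

By (7) and Lemma 2(c), the other two terms sum over epoch $\ell$ to at most $9m^{22}S_\ell+O(NH^2\iota\sqrt{2^\ell d})$. Every epoch that starts has $2^\ell\le J$. Hence
$$\sum_j\big(W_{\lambda^j}(\pi^*)-W_{\lambda^j}(\pi_j)\big)\le O(NH^2\iota\sqrt{dJ})+10m^{23}.\tag{29}$$

*Step 4: The prices.* Let $x^j=x(\pi_j)$ and $y\in[0,6H]^N$. Expanding $(y^{j+1}_n-y_n)^2$ in (17) and telescoping gives
$$\sum_j\langle y^j-y,\hat x^j-\beta\rangle\le6NH\sqrt J.$$
Apply Azuma's inequality to $\sum_j(x^j_n-\hat x^j_n)$ and to $\sum_jy^j_n(x^j_n-\hat x^j_n)$ for each $n$. Rounding the prices costs at most $6NH$ in total. With probability at least $1-\epsilon/10$, simultaneously for all $y$,
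$$\sum_j\langle\lambda^j-y,x^j-\beta\rangle\le O(NH\sqrt{J\iota}).\tag{30}$$

*Step 5: Conclusion.* Since $x(\pi^*)\ge\beta$,
$$R(\pi^*)-R(\pi_j)+\langle y,\beta-x^j\rangle\le\frac{W_{\lambda^j}(\pi^*)-W_{\lambda^j}(\pi_j)}H+\langle\lambda^j-y,x^j-\beta\rangle.$$
Sum over the complete rounds of Phase II, each of which has $2H+1$ episodes, and use (29) and (30). At most $(m^{62}+1)(2H+1)$ episodes remain, and each contributes at most $7NH$ to the left side. Maximizing over $y$ gives
$$\mathrm{Reg}(K)+6H\,\mathrm{Vio}(K)\le O(H^{3/2}N\sqrt{dK}\,\iota)+m^{64}.$$

Lemma 1(b), applied to the uniform mixture of $\pi^1,\dots,\pi^K$, gives $\mathrm{Reg}(K)\ge-5H\,\mathrm{Vio}(K)$. So the left side is at least $\max\{\mathrm{Reg}(K),H\,\mathrm{Vio}(K)\}$. The failure probabilities add up to less than $\epsilon$, which proves (19). □

## Appendix G: Proof of Theorem 2

Let $S=|\mathcal S|-3$ and $\gamma=\frac18\sqrt{S/K}$. Each arm has a start state, $S$ context states, and two absorbing states, *good* and *bad*. The reward is 1 in the good state and 0 elsewhere.

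From the start state, an arm moves to a uniformly random context. From context $i$ under action $a$, an arm $n\le M$ moves to the good state with probability $\frac12+a\gamma\sigma_{n,i}$, and otherwise to the bad state. The signs $\sigma_{n,i}\in\{\pm1\}$ are independent and uniform. For arms $n>M$, the probability is $\frac12$.

Consider the policy that, in slot 2, activates exactly those arms $n\le M$ whose context has sign $+1$. In every other slot it activates a random set of at most $M$ arms with marginals $\beta_nH/(H-1)$. Such a distribution exists by the assumptions on $\beta$, and the policy satisfies (2) and (3). Relative to this policy, each wrong decision for an arm $n\le M$ in slot 2 costs $\gamma(H-2)/H\ge\gamma/3$. No other decision affects the reward.

Fix $(n,i)$ and all other signs. Arm $n$ visits context $i$ at most $K/S$ times in expectation. By the chain rule, flipping $\sigma_{n,i}$ changes the law of the history before any given episode by a Kullback–Leibler divergence of at most
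$$\frac KS\,\mathrm{kl}\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\le\frac{18K\gamma^2}S<\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

The current contexts are independent of that history and of the signs. So, given that arm $n$ is in context $i$, the learner errs with probability at least $1/4$ on average over the signs. Summing over the $M$ arms and $K$ episodes gives an average regret of at least $MK\gamma/12=M\sqrt{SK}/96$. Some choice of signs attains this value. □
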